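\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{informalthm}{Informal Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\E}{\mathbb E}
\newcommand{\Rhat}{\widehat R}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\lad}{\mathrm{lad}}
\numberwithin{equation}{section}

\title{Benign Overfitting of Two-Layer ReLU Networks in Fixed Dimension\\ at Nearly Linear Width}
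\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network overfits benignly if it interpolates noisy labels while its excess risk tends to zero.
Park, Bl\"obaum and Kasiviswanathan proved that gradient flow can produce such two-layer ReLU networks from $n$ samples on the sphere $\Sph$, with $d$ fixed.
Their main theorem has a width bound of order $n^9$ or more, and they left the optimal width open.
We determine it up to logarithmic factors for every $d\ge3$.
From a data-independent initialization of large scale, gradient flow and gradient descent overfit benignly at width $n\operatorname{polylog}(n)$, while interpolation alone needs width $n/(d+1)$.
The training time falls from $n^3$ to $n^2$, up to logarithms, and we prove a lower bound $n^{d/(d-1)}$ for gradient flow at any width.
The regression function may be any bounded measurable function.
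The new ingredient is a set of parallel neurons in logarithmically many directions.
They can memorize every labeling of the sample, yet their regularized leverage is uniformly small.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Interpolating $n$ noisy labels takes at least $n$ parameters.
In many models, additional parameters allow an interpolant to predict well too, which is known as \emph{benign overfitting} \cite{bartlett2020,bartlett2021}.
This paper asks how many neurons a two-layer ReLU network needs for this when the input dimension $d$ is fixed and the network is trained by a gradient method from an initialization that ignores the data.

Our starting point is the theorem of Park, Bl\"obaum and Kasiviswanathan~\cite{park2025}.
For uniform inputs on $\Sph$ and bounded responses, they initialize most neurons to be active only on tiny spherical caps.
These neurons act as a ridge penalty on the others and absorb the residuals in narrow spikes, as in the spiky-smooth kernels of Haas et al.~\cite{haas2023}.
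At fixed accuracy and confidence, their width bound is of order $n^9+n^{6+8/(d-1)}$ and their training time is of order $n^3\log n$.
No other tuning of their parameters brings the width bound below order $n^6$.
They pose the optimal sample size, width and training time as an open problem.

Part of this width serves to keep the network close to its linearization, and can be traded for a large initial scale \cite{chizat2019}.
A second obstacle remains at every scale.
Their analysis needs each small cap to contain at most one input.
By the birthday bound the caps must then have mass $O(n^{-2})$, and it takes $\Omega(n^2)$ of them to cover the sample.
With nearly $n$ caps, up to logarithms a constant fraction of the inputs share a cap, and something else must tell them apart.

We use \emph{ladders} for this purpose.
A ladder is a family of neurons with a common random direction and equally spaced biases.
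We show that $O(\log n)$ ladders with $O(n\log n)$ rungs each keep the tangent Gram matrix well away from singular, however the inputs happen to cluster in a typical sample.
The difficulty is that these neurons are active on large caps and can fit all the noise themselves, so they might destroy generalization.
The main estimate of the paper shows that a polylogarithmic ridge penalty, which nearly $n$ small caps can supply, already controls them at every point of the sphere.

\begin{informalthm}[Theorem~\ref{thm:main}, Corollary~\ref{cor:consistent} and Proposition~\ref{prop:width}]
Let $d\ge3$, let the inputs have a density on $\Sph$ that is bounded above and below, and let $|y|\le1$.
There is a data-independent initialization of a two-layer ReLU network with
\[
\text{width }m=O(n\log^{12}n)\qquad\text{and a time }T=O(n^2\log^{12}n)
\]
for which the following holds under gradient flow and under gradient descent.
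Training risk and excess risk tend to zero in probability, uniformly over $t\ge T$, and with probability tending to one the parameters converge to a consistent exact interpolant.
No network of width less than $n/(d+1)$ interpolates labels with continuous noise.
\end{informalthm}

Benign overfitting therefore needs no more neurons than memorization, up to logarithms.
The architecture, the trained parameters and the normalization of time are those of~\cite{park2025}.
Only the initialization changes: rows within a ladder are dependent, and all rows have polynomially large norm.
At this width, polynomially large weights are unavoidable by the end of training (Remark~\ref{rmk:scale}).

We also obtain partial answers on time and sample size.
Gradient flow from any network with zero output needs time $n^{d/(d-1)}$, up to logarithms, to fit half of the noise (Proposition~\ref{prop:time}).
On the circle, both risks can be made to vanish with width and time that are simultaneously optimal up to logarithms (Theorem~\ref{thm:window}).
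For every $d\ge2$, width $O(n^3)$ gives interpolants that attain the minimax rate for a range of Sobolev classes, which improves the rate $n^{-1/2}$ of~\cite{park2025} to $n^{-d/(2d-1)}$ (Remark~\ref{rmk:rates}).

\subsection{Related Work}\label{subsec:related}

In fixed dimension, interpolation with standard kernels, or with nearly minimal Sobolev norm, is inconsistent under noise \cite{rakhlin2019,haas2023,karhadkar2026}.
Consistent and rate-optimal interpolants can be built from singular kernels \cite{belkin2019} or spiky-smooth kernels \cite{haas2023}.
M\"ucke and Steinwart~\cite{muecke2025} assemble consistent interpolating networks with two hidden layers directly from the data.
Minimax rates for gradient descent on ReLU networks are known at polynomial width \cite{zhou2026}, without interpolation.

The closest work is~\cite{park2025}.
From it we take the model, the use of small caps, and the comparison with ridge regression plus spikes, the last of which goes back to~\cite{haas2023}.
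Unlike these papers, we allow spikes to overlap on the sample, and we never pass to an infinite-width kernel.

Memorization by thin slabs is due to Baum~\cite{baum1988}; see also \cite{bubeck2020}.
Bounding the smallest tangent eigenvalue through gates that single out one input is also an established idea \cite{allen2019,oymak2020}, and Karhadkar et al.~\cite{karhadkar2024} bound this eigenvalue in arbitrary dimension.
When $d$ grows with $n$, Montanari and Zhong~\cite{montanari2022} analyze interpolation and generalization of the tangent model with nearly $n$ parameters.

Several of our tools are classical.
We pass from empirical to population norms through leverage bounds, as in Cohen et al.~\cite{cohen2013}.
We represent smooth functions by random step features, as in Bach~\cite{bach2017}.
Our lower bound on time uses the partition argument of geometric discrepancy theory \cite{beck1984}.

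\section{Setup}\label{sec:setup}

Fix $d\ge2$, put $q=d-1$, and let $\omega$ be the uniform probability measure on $\Sph$.
The input $x$ has a law $\rho$ with $1/D\le d\rho/d\omega\le D$, and $|y|\le1$.
The case $D=1$ is the setting of~\cite{park2025}.
We write $f^\star(x)=\E[y\mid x]$, $\xi=y-f^\star(x)$ and $\sigma^2=\E\xi^2$.
We observe $n\ge4$ i.i.d.\ pairs $(x_i,y_i)$, and use $y$, $\xi$ and $f(X)$ also for the vectors of labels, noise values and values $f(x_i)$.
The training risk is $\Rhat(f)=\nm{f(X)-y}^2/n$ and the excess risk is $\nm{f-f^\star}_\rho^2$.
Unmarked norms are Euclidean or operator norms, and $\nm\cdot_\rho$, $\nm\cdot_\omega$ are $L^2$ norms.
Positive constants $c,C,C_0,\ldots$ depend only on $d$ and $D$, and $c,C$ may change from line to line.

Let $f_l$ be the component of $f$ in the spherical harmonics of degree $l$, and set
\[
\nm f_{H^s}^2=\sum_{l\ge0}(1+l)^{2s}\nm{f_l}_\omega^2,\qquad
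\A(\gamma)=\inf_{f\in H^{d/2}}\bigl\{\nm{f-f^\star}_\rho^2+\gamma\nm f_{H^{d/2}}^2\bigr\}.
\]
Polynomials are dense in $L^2(\rho)$, so $\A(\gamma)\to0$ as $\gamma\downarrow0$ for every $f^\star$.

With $\phi(u)=\max\{u,0\}$ and $z_x=(x,1)$, a network of width $m$ is
\[
f_W(x)=\frac1{\sqrt m}\sum_{j=1}^ms_j\phi(\theta_j^\top z_x).
\]
The signs $s_j\in\{-1,1\}$ stay fixed and the rows $\theta_j\in\R^{d+1}$ of $W$ are trained.
We call $\one\{\theta_j^\top z_x>0\}$ the \emph{gate} of neuron $j$ at $x$.
A \emph{trajectory} $W(t)$ is either a solution of the Clarke gradient flow $\dot W\in-\partial\Rhat(f_W)$, or a run of subgradient descent with a step size $\eta\le1/4$, in which case $t$ is $\eta$ times the number of steps.
Our upper bounds hold for both.

\begin{defn}[{\cite[Definition~2.1]{park2025}}]
A sequence of estimators achieves \emph{almost benign overfitting} if its training and excess risks tend to zero in probability.
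It achieves \emph{benign overfitting} if it also interpolates the sample with probability tending to one.
\end{defn}

\section{Noise Fitting and Constraints on Width and Time}\label{sec:lower}

We begin with the lower bounds against which our results are measured.
Both propositions are proved in Appendix~\ref{app:lower}.
The first two claims below are standard counting arguments.
The third shows that the circle is exceptional.

\begin{prop}\label{prop:width}
Let $y$ be independent of $x$.
\begin{enumerate}[(i)]
\item If $y$ is uniform on $[-1,1]$ and $m(d+1)<n$, then almost surely no network of width $m$ interpolates.
\item If $y$ is uniform on $\{-1,1\}$ and $m\le cn/\log n$, then with probability tending to one every network of width $m$ has training risk above $1/4$.
\item Let $d=2$, let $y$ be uniform on $[-1,1]$, let $m=o(n^{4/3})$, and let $W_0$ be independent of the data.
With probability tending to one, no $W$ with the same gates as $W_0$ at the training inputs interpolates.
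\end{enumerate}
\end{prop}

For kernel flows, \cite[Proposition~3.2]{park2025} shows that fitting noise takes time of order at least $n$.
The next bound has a larger exponent and applies to the nonlinear dynamics.

\begin{prop}\label{prop:time}
Let $\sigma>0$.
With probability tending to one, for all widths and all $W,W_0$ with $f_{W_0}\equiv0$ and $\Rhat(f_W)\le\sigma^2/2$,
\[
\nm{W-W_0}_{\mathrm F}^2\ge c\sigma^4\,\frac{n^{1+1/q}}{\log^2n}.
\]
On the same event, gradient flow from any such $W_0$ takes at least this much time to reach training risk $\sigma^2/2$.
\end{prop}

\section{Ladders and Local Caps at Initialization}\label{sec:ladders}

Section~\ref{subsec:init} defines the initialization and lists the properties of the ladders.
Section~\ref{subsec:frozen} turns such properties into a risk bound.
The main results follow in Section~\ref{subsec:main}, and Section~\ref{subsec:outline} outlines their proofs.

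\subsection{Initialization}\label{subsec:init}

The parameters are integers $J,Q,L\ge1$, a radius $a\in(0,1]$ and a scale $\Lambda>0$.
We form a list of caps of two kinds.
\begin{itemize}
\item \emph{Ladders.}
For $r=1,\ldots,J$, draw $w_r\sim\omega$ and $U_r$ uniform on $(0,1)$, all independent of each other and of the data.
Ladder $r$ consists of the caps
\[
\{x\mid w_r^\top x>\beta_{r,k}\},\qquad \beta_{r,k}=-\frac12+\frac{k-U_r}Q,\qquad k=1,\ldots,Q .
\]
\item \emph{Local caps.}
Fix a maximal set $\mathcal N\subset\Sph$ with pairwise distances at least $a$.
For each $o\in\mathcal N$, take $L$ copies of the cap $\{x\mid\nm{x-o}<a\}=\{x\mid o^\top x>1-a^2/2\}$.
\end{itemize}
Enumerate the whole list as $\mathcal C_j=\{x\mid o_j^\top x>\beta_j\}$, $j\le m/2$, with unit vectors $o_j$.
Each cap yields two neurons:
\begin{equation}\label{eq:init}
\theta_j(0)=\theta_{j+m/2}(0)=\Lambda(o_j,-\beta_j),\qquad s_j=1,\qquad s_{j+m/2}=-1 .
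\end{equation}
Thus $f_{W(0)}\equiv0$ and $m\le2JQ+CLa^{-q}$.
Throughout we put
\[
T=\frac{nm}4,\qquad\lambda=\frac Ln .
\]

Let $\Psi(x)$ stack the vectors $\one\{w_r^\top x>\beta_{r,k}\}z_x$ over all $r,k$, and let $g_v=v^\top\Psi$.
With $\Sigma=\int\Psi\Psi^\top d\rho$ and $\Sigma_\lambda=\Sigma+\lambda I$, the approximation error, effective dimension and maximal leverage of the ladders are
\begin{gather*}
\A_\lad=\inf_v\bigl\{\nm{g_v-f^\star}_\rho^2+\lambda\nm v^2\bigr\},\\
N=\int\Psi^\top\Sigma_\lambda^{-1}\Psi\,d\rho,\qquad
\kappa=\sup_x\Psi(x)^\top\Sigma_\lambda^{-1}\Psi(x).
\end{gather*}
Clearly $N\le\kappa\le2JQ/\lambda$.
Let $K_\lad=(\Psi(x_i)^\top\Psi(x_{i'}))_{i,i'}$.
The following lemma is proved in Appendix~\ref{app:ladders}.

\begin{lem}\label{lem:ladders}
The ladders have the following properties.
\begin{enumerate}[(i)]
\item If $L\le n$, then $\E\A_\lad\le C\A(1/J)$ and $N\le C\min\{JQ,(JQ/\lambda)^{q/d}\}$.
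\item If $d\ge3$, $Q=nJ$, $L=J^5$ and $J^{16}\le n$, then $\kappa\le Cn/J$ with probability at least $1-C/J$.
\item If $d\ge3$, $Q=nJ$ and $C\log n\le J\le n$, then $K_\lad\succeq(J/32)I$ with probability at least $1-C/J$.
\end{enumerate}
\end{lem}

\subsection{Frozen-Gate Dynamics}\label{subsec:frozen}

For $u=(u_j)_{j\le m/2}$ with $u_j\in\R^{d+1}$, define
\[
F_u(x)=\sum_{j\le m/2}\one\{x\in\mathcal C_j\}\,u_j^\top z_x,\qquad \Phi u=F_u(X),\qquad K=\Phi\Phi^\top=K_\lad+K_\loc ,
\]
where $K_\loc$ is the Gram matrix of the local features.
When $\Lambda$ is large, no gate changes at a training input, and the network follows least-squares training of $F_u$.
The cost of this reduction is measured by
\[
\epsilon_\Lambda=nm\bigl(\sqrt{nm}/\Lambda\bigr)^{\min\{1,q/2\}} .
\]
Write $i\sim i'$ if $i\ne i'$ and $\nm{x_i-x_{i'}}<2a$, and let $n_*=1+\max_i\#\{i'\mid i'\sim i\}$.
The next proposition, proved in Appendix~\ref{app:network}, does not require $n_*=1$.

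\begin{prop}\label{prop:oracle}
There is a constant $C_1$ with the following property.
Fix the ladders, and suppose that $na^q\le1$ and $\kappa+1\le n/(C_1\log(nm))$.
Fix $\bar n\ge1$ and $\chi\in(0,2]$.
Then there are an event $\Omega$ of probability at least $1-1/n-C\epsilon_\Lambda$ and a random variable $Z\ge0$ with
\begin{equation}\label{eq:oracle}
\E Z\le C\Bigl[\A_\lad+\frac{N+1}n+\frac{\bar n}L+\bar n(1+\chi L\bar n)\,na^q+\epsilon_\Lambda\Bigr]
\end{equation}
such that on $\Omega\cap\{n_*\le\bar n\}$ every trajectory satisfies the following.
\begin{enumerate}[(i)]
\item Both risks of $f_{W(t)}$ are at most $Z$ whenever $T\le t\le\chi T$.
\item If $K\succeq\chi^{-1}I$, then $\Rhat(f_{W(t)})\le e^{-2t/(\chi T)}$ for all $t$, the parameters converge to an interpolant $W(\infty)$, and both risks are at most $Z$ for all $t\in[T,\infty]$.
\end{enumerate}
\end{prop}

The fourth term in~\eqref{eq:oracle} is the price of overlapping spikes.
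It is small once $na^q$ is polylogarithmically small, provided that $L$ and $\bar n$ are polylogarithmic.

\subsection{Main Results}\label{subsec:main}

\begin{thm}\label{thm:main}
Let $d\ge3$, and let $J$ be an integer with $C_0\log n\le J\le n^{1/16}$, where $C_0$ is a sufficiently large constant.
Initialize by~\eqref{eq:init} with
\[
Q=nJ,\qquad L=J^5,\qquad a^q=\frac1{nJ^7},\qquad \Lambda\ge J(nm)^{3/2},
\]
so that
\[
m\le CnJ^{12}\qquad\text{and}\qquad T\le Cn^2J^{12}.
\]
For every $\delta\in(0,1)$, with probability at least $1-\delta-C/J$, every trajectory satisfies the following.
\begin{enumerate}[(i)]
\item $\Rhat(f_{W(t)})\le e^{-Jt/(16T)}$ for all $t\ge0$, and $W(t)$ converges to a limit with $f_{W(\infty)}(X)=y$.
\item For every $t\in[T,\infty]$,
\[
\nm{f_{W(t)}-f^\star}_\rho^2\le\frac C\delta\Bigl(\A(1/J)+\frac1J\Bigr).
\]
\end{enumerate}
\end{thm}

To compare with \cite[Theorem~4.3]{park2025}, fix $\epsilon,\delta\in(0,1)$, choose $f_\epsilon$ with $\nm{f_\epsilon-f^\star}_\rho^2\le c\epsilon\delta$, and let $B=\nm{f_\epsilon}_{H^{d/2}}$.
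This norm is at most a constant times the RKHS norm used there (Remark~\ref{rmk:rkhs}).
Any permitted $J\ge C(1+B^2)/(\epsilon\delta)$ gives both conclusions of that theorem with probability at least $1-\delta$.
For large $n$ the choice $J=\lceil C_0\log n\rceil$ qualifies, and it depends on neither the target nor the accuracy.

\begin{cor}[Nearly Optimal Width]\label{cor:consistent}
Let $d\ge3$ and $J=\lceil C_0\log n\rceil$ in Theorem~\ref{thm:main}, so that $m=O(n\log^{12}n)$ and $T=O(n^2\log^{12}n)$.
For every distribution as in Section~\ref{sec:setup}, the suprema of both risks over $t\ge T$ tend to zero in probability, and the limits $f_{W(\infty)}$ achieve benign overfitting.
\end{cor}

Here the limit is defined as zero when it does not exist.
By Proposition~\ref{prop:width}(i), the width is optimal up to the logarithmic factor.

The same proof, with one rung per ladder, gives two results that include $d=2$.
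The first has a larger width than Theorem~\ref{thm:main} but needs fewer samples for a given accuracy.

\begin{thm}\label{thm:separated}
Let $d\ge2$, $\delta\in(0,1)$, $Q=1$, $C_0J\log(n/\delta)\le L\le n$, $a^q=\delta/n^2$ and $\Lambda\ge(nm)^5$, so that $m\le CLn^2/\delta$.
With probability at least $1-C(\delta+1/n)$, every trajectory converges to an interpolant, and for all $t\in[T,\infty]$ both risks are at most
\[
\frac C\delta\Bigl[\A(1/J)+\frac1L+\frac1n\min\bigl\{J,(nJ/L)^{q/d}\bigr\}\Bigr].
\]
\end{thm}

At fixed accuracy and confidence, the circle thus needs width $O(n^2\log n)$, compared with $O(n^{14})$ in \cite[Theorem~4.3]{park2025}.
Proposition~\ref{prop:width}(iii) rules out nearly linear width there for exact interpolation with frozen gates.
Almost benign overfitting meets no such obstacle.

\begin{thm}\label{thm:window}
Let $d\ge2$, $J=\lceil C_0\log n\rceil$, $Q=1$, $L=J^2$, $a^q=1/(nJ^5)$ and $\Lambda\ge(nm)^5$, so that $m=O(n\log^7n)$ and $T=O(n^2\log^7n)$.
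Then the suprema of both risks over $t\in[T,2T]$ tend to zero in probability.
\end{thm}

For $d=2$, Propositions~\ref{prop:width}(ii) and~\ref{prop:time} show that this width and this gradient-flow time are both optimal up to logarithms.

\begin{rmk}[Rates]\label{rmk:rates}
Let $f^\star\in H^s$ with $1/2<s\le d/2$.
Truncating at degree $\gamma^{-1/d}$ gives $\A(\gamma)\le C\gamma^{2s/d}\nm{f^\star}_{H^s}^2$ for $\gamma\le1$.
For fixed $\delta$ and large $n$, Theorem~\ref{thm:separated} applies with $L=n$ and $J=\lceil n^{d/(2s+q)}\rceil$.
It gives width $O(n^3)$ and excess risk $O(n^{-2s/(2s+q)})$, the classical minimax rate for smoothness $s$ in dimension $q$ \cite{stone1982}.
For targets in the RKHS of~\cite{park2025} we may take $s=d/2$.
The rate is then $n^{-d/(2d-1)}$, where \cite[Remark~4.6]{park2025} has rate $n^{-1/2}$ and a width bound above $n^8$.
\end{rmk}

\begin{rmk}[Scale]\label{rmk:scale}
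Apply Proposition~\ref{prop:time} with $W_0=0$.
Any network of width $n\operatorname{polylog}(n)$ that fits the noise has a row of norm at least $n^{1/(2q)}/\operatorname{polylog}(n)$, however it was obtained.
Our time bound, on the other hand, does not rely on large rows.
For integer $\Lambda$, replace each neuron by $\Lambda^2$ copies with row $\theta_j/\Lambda$.
This leaves $f_{W(t)}$ unchanged on the event of Theorem~\ref{thm:main}.
Corollary~\ref{cor:consistent} therefore holds with the same $T$ and initial rows of norm at most $\sqrt2$, at width $n^7\operatorname{polylog}(n)$.
\end{rmk}

\subsection{Proof Outline}\label{subsec:outline}

\emph{(1) Isolation by Ladders.}
A random direction separates $x_i$ from all other inputs by one rung spacing with constant probability, provided that $Q$ is much larger than $\sum_{i'\ne i}\nm{x_i-x_{i'}}^{-1}$.
For $d\ge3$ this sum is nearly linear in $n$, even at the closest pair.
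Each input then has a slab to itself in many ladders, which gives Lemma~\ref{lem:ladders}(iii).

\emph{(2) Uniform Leverage.}
A single ladder is essentially a one-dimensional model, so a small penalty forces it to vary slowly across many rungs.
Different ladders could still cancel in $L^2$ while adding up at one point.
We show that their spans are nearly orthogonal in each harmonic degree above a power of $J$.
The lower degrees form a space of polylogarithmic dimension, which is harmless.
This gives Lemma~\ref{lem:ladders}(ii).

\emph{(3) Ridge Regression and Overlaps.}
Replacing $K_\loc$ by its diagonal defines a weighted ridge estimator with spikes.
It misses the labels by a vector $b$ supported on the inputs that have a close neighbor.
Leaving out two observations shows that $b$ is small.
By step~(1), correcting $b$ needs only a small change of parameters, and by step~(2) this change has small population norm.

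\emph{(4) Transfer to the Network.}
The parameters of the linear model stay in a ball of radius $\sqrt{2n}$.
For large $\Lambda$, the network then agrees with that model exactly on the sample, and outside thin slabs elsewhere.

\section{Conclusion}\label{sec:conclusion}

On spheres with $d\ge3$, a suitably initialized two-layer ReLU network overfits benignly at the width needed for memorization, up to logarithmic factors.
We have not optimized these factors or tracked constants, and the condition $n\ge J^{16}$ makes Theorem~\ref{thm:main} an asymptotic statement.
Three gaps remain.
For $d\ge3$ the optimal time lies between $n^{d/(d-1)}$ and $n^2$.
On the circle, the width for benign overfitting with frozen gates lies between $n^{4/3}$ and $n^2$.
The optimal width for initial rows of bounded norm is also unknown.

\appendix

\section{Proofs of Propositions~\ref{prop:width} and~\ref{prop:time}}\label{app:lower}

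We use Sauer's lemma in the following form: $n$ linear forms on $\R^k$ realize at most $(n+1)^k$ patterns of positivity.

\begin{proof}[Proof of Proposition~\ref{prop:width}]
(i) For each choice of signs, $W\mapsto f_W(X)$ is a Lipschitz map from $\R^{m(d+1)}$ to $\R^n$, so its image is Lebesgue-null.

(ii) There are at most $(n+1)^{m(d+1)}$ gate patterns on the sample.
Given the gates and signs, $f_W(X)$ is linear in $W$.
Hence $(\one\{f_W(x_i)>0\})_i$ takes at most $2^m(n+1)^{2m(d+1)}$ values.
If $\Rhat(f_W)\le1/4$, this vector differs from $(\one\{y_i>0\})_i$ in at most $n/4$ places.
For each value this has probability at most $e^{-n/8}$ by Hoeffding's inequality, and a union bound finishes the proof.

(iii) Condition on $W_0$ and let $m'=\max\{m,n\}$.
Up to finitely many points, the circle is a union of at most $2m'$ arcs on which all gates of $W_0$ are constant.
Inside these arcs we can choose $2m'$ disjoint subarcs of $\rho$-mass $1/(4m')$, since rounding loses less than one subarc per arc.
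Each subarc contains at least four inputs with probability at least $c(n/m')^4$.
Multinomial counts are negatively associated, so this fails for all subarcs with probability at most $\exp(-cn^4/m'^3)\to0$.
At four inputs with the same gates, the values of $f_W$ are those of an affine function on $\R^2$.
They lie in a proper subspace of $\R^4$ determined by the inputs, which the labels avoid almost surely.
\end{proof}

We say that a cap \emph{cuts} a set if the set meets both the cap and its complement.

\begin{lem}\label{lem:partition}
For every real $k\ge1$, the sphere has a partition into at most $Ck$ cells, each of $\rho$-mass at most $C/k$, such that every cap cuts at most $Ck^{1-1/q}$ cells.
\end{lem}

\begin{proof}
Take the Voronoi cells of a maximal $h$-separated set, with $h=k^{-1/q}$.
Each cell lies within distance $h$ of its center and has $\omega$-mass between $ch^q$ and $Ch^q$.
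The cut cells lie within distance $Ch$ of the boundary of the cap.
This region has $\omega$-mass at most $Ch$, because the polar angle has a bounded density.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
Use Lemma~\ref{lem:partition} with $k=n/\log n$.
By Chernoff's bound, with probability tending to one every cell contains at most $C\log n$ inputs.
Let $\Pi$ be the orthogonal projection of $\R^n$ onto the vectors $f(X)$ with $f$ affine on each cell, and let $\xi'=(I-\Pi)\xi$.
Given the inputs, the $\xi_i$ are independent and centered with variance at most one.
So $\E\nm{\Pi\xi}^2\le Ck$ and $\E\langle f^\star(X),\xi'\rangle^2\le n$.
It follows that $\nm{\xi'}^2/n$ and $\langle y,\xi'\rangle/n$ tend to $\sigma^2$ in probability.
With probability tending to one, $\Rhat(f_W)\le\sigma^2/2$ therefore implies
\begin{equation}\label{eq:correlation}
\langle f_W(X),\xi'\rangle\ge\langle y,\xi'\rangle-\sqrt{n\sigma^2/2}\,\nm{\xi'}\ge n\sigma^2/4 .
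\end{equation}

For $\theta\in\R^{d+1}$ and a coordinate $p\le d+1$, let $v_{\theta,p}=(\one\{\theta^\top z_{x_i}>0\}(z_{x_i})_p)_i$.
There are at most $(d+1)(n+1)^{d+1}$ such vectors.
Each is affine on the uncut cells, so $\nm{(I-\Pi)v_{\theta,p}}^2\le Ck^{1-1/q}\log n$.
By Hoeffding's inequality and a union bound, with probability tending to one,
\[
\max_{\theta,p}|\langle v_{\theta,p},\xi'\rangle|\le Cn^{(1-1/q)/2}\log n .
\]
Let $\theta_j^0$ and $\Delta_j$ be the rows of $W_0$ and $W-W_0$.
Integrating along the segment from $W_0$ to $W$ gives
\[
f_W(X)=\frac1{\sqrt m}\sum_{j,p}s_j\Delta_{j,p}\int_0^1v_{\theta_j^0+\tau\Delta_j,\,p}\,d\tau .
\]
Hence $\langle f_W(X),\xi'\rangle\le C\nm{W-W_0}_{\mathrm F}\,n^{(1-1/q)/2}\log n$, and~\eqref{eq:correlation} gives the first claim.
Along gradient flow, $\frac d{dt}\Rhat(f_{W(t)})=-\nm{\dot W(t)}_{\mathrm F}^2$ almost everywhere \cite[Lemma~C.1]{park2025}.
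Since the initial risk is at most one, Cauchy--Schwarz gives $\nm{W(t)-W_0}_{\mathrm F}^2\le t$, which proves the second claim.
\end{proof}

\section{Ladder Lemmas}\label{app:ladders}

This appendix proves Lemma~\ref{lem:ladders}.

\subsection{Spherical Harmonics}

We recall some standard facts \cite{dai2013}.
Under $\omega$, the coordinate $w^\top x$ has density $c_d(1-\beta^2)^{(q-2)/2}$ on $(-1,1)$.
Let $P_l$ be the Jacobi polynomial with both parameters equal to $(q-2)/2$, normalized by $P_l(1)=1$.
Then $P_l(w^\top x)$ is a spherical harmonic of degree $l$ in $x$.
If $M_l$ is the dimension of the space of these harmonics,
\begin{equation}\label{eq:zonal}
\int P_l(w^\top x)P_l(w'^\top x)\,d\omega(x)=\frac{P_l(w^\top w')}{M_l},\qquad P_l'(1)=\frac{l(l+q-1)}q .
\end{equation}
A polynomial $p$ of degree at most $l$, $l\ge1$, satisfies the Nikolskii and Bernstein inequalities on the sphere,
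\begin{equation}\label{eq:nikolskii}
\nm p_\infty\le Cl^{q/2}\nm p_\omega,\qquad |p(x)-p(x')|\le Cl\nm p_\infty\nm{x-x'} .
\end{equation}
Differentiating a Jacobi polynomial raises both parameters by one, so \cite[Theorem~7.32.2]{szego1975} gives, for $l\ge1$ and $0<\varphi<\pi$,
\begin{equation}\label{eq:szego}
|P_l^{(k)}(\cos\varphi)|\le Cl^{2k}(l\sin\varphi)^{-k-(q-1)/2},\qquad k=0,1,2 .
\end{equation}

\subsection{Approximation and Effective Dimension}

By the Funk--Hecke formula, $\int\one\{w^\top x>\beta\}f_l(w)\,d\omega(w)=\mu_l(\beta)f_l(x)$, where
\begin{equation}\label{eq:multiplier}
\mu_l(\beta)=c_d\int_\beta^1P_l(\tau)(1-\tau^2)^{(q-2)/2}d\tau
=\frac{c_d(1-\beta^2)^{q/2}P_l'(\beta)}{l(l+q-1)} .
\end{equation}
The last equality holds for $l\ge1$, by the differential equation for $P_l$.
Darboux's formula \cite[Theorem~8.21.8]{szego1975} gives, uniformly for $\varphi\in[\pi/3,2\pi/3]$,
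\[
\mu_l(\cos\varphi)=B_l\Bigl[(\sin\varphi)^{(q-1)/2}\cos\Bigl(\bigl(l+\tfrac{q-1}2\bigr)\varphi-\tfrac{d\pi}4\Bigr)+O(1/l)\Bigr],\qquad B_l\asymp l^{-d/2}.
\]
Since no $\mu_l$ vanishes on a whole interval, it follows that
\[
\gamma_l:=\int_{-1/2}^{1/2}\mu_l(\beta)^2\,d\beta\ge c(1+l)^{-d}\qquad\text{for all }l\ge0 .
\]

\begin{proof}[Proof of Lemma~\ref{lem:ladders}(i)]
The infimum defining $\A$ may be taken over polynomials.
For a polynomial $f$, let $A(w,\beta)=\sum_l\mu_l(\beta)f_l(w)/\gamma_l$.
If $w\sim\omega$ and $\beta$ is independent and uniform on $[-1/2,1/2]$, then
\[
\E[A(w,\beta)\one\{w^\top x>\beta\}]=f(x),\qquad \E A^2=\sum_l\frac{\nm{f_l}_\omega^2}{\gamma_l}\le C\nm f_{H^{d/2}}^2 .
\]
Let $v_{r,k}$ have last coordinate $A(w_r,\beta_{r,k})/(JQ)$ and all other coordinates zero.
A uniformly chosen rung of a ladder has the law of $(w,\beta)$.
So $g_v(x)$ is an average of $J$ independent variables with mean $f(x)$ and second moment at most $\E A^2$, and $\E\nm v^2=\E A^2/(JQ)$.
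As $\lambda\le1$, we get $\E\A_\lad\le\nm{f-f^\star}_\rho^2+2\E A^2/J$, which proves the first claim.

Next, $N\le\operatorname{rank}\Sigma\le(d+1)JQ$.
Take the partition of Lemma~\ref{lem:partition}, and let $V$ be the space of functions that are affine on each cell.
Each coordinate of $\Psi$ has squared $L^2(\rho)$-distance at most $Ck^{-1/q}$ from $V$.
Hence the eigenvalues of $\Sigma$ beyond the largest $\dim V\le Ck$ sum to at most $CJQk^{-1/q}$.
This gives $N\le Ck+CJQk^{-1/q}/\lambda$, and we choose $k=(JQ/\lambda)^{q/d}$.
\end{proof}

\begin{rmk}\label{rmk:rkhs}
The global kernel of~\cite{park2025} is $z_x^\top z_{x'}$ times the probability that a random cap with a rotation-invariant law contains both $x$ and $x'$.
By~\eqref{eq:szego} and~\eqref{eq:multiplier}, $\sup_\beta\mu_l(\beta)^2\le C(1+l)^{-d}$, and this bounds the eigenvalues of the second factor.
Multiplication by a coordinate is bounded on $H^{d/2}$.
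The RKHS of that kernel therefore embeds continuously in $H^{d/2}$.
\end{rmk}

\subsection{Uniform Leverage}

Let $d\ge3$.
For $w\in\Sph$, let $\mathcal V_{w,l}$ be the span of
\[
Y_w(x)=P_l(w^\top x)\qquad\text{and}\qquad Y_{w,e}(x)=P_l'(w^\top x)\,e^\top x,\quad e\perp w .
\]
The function $Y_{w,e}$ is the derivative of $Y_w$ as $w$ moves along the sphere in direction $e$.
So $\mathcal V_{w,l}$ consists of harmonics of degree $l$.
We first show that these spaces become orthogonal as $l$ grows.

\begin{lem}\label{lem:angle}
Let $w^\top w'=\cos\varphi$ with $l\sin\varphi\ge1$.
For $h\in\mathcal V_{w,l}$ and $h'\in\mathcal V_{w',l}$,
\[
|\langle h,h'\rangle_\omega|\le C(l\sin\varphi)^{-(q-1)/2}\nm h_\omega\nm{h'}_\omega .
\]
\end{lem}

\begin{proof}
Differentiating~\eqref{eq:zonal} gives, for unit vectors $e\perp w$ and $e'\perp w'$,
\begin{align*}
M_l\langle Y_{w,e},Y_{w'}\rangle_\omega&=P_l'(\cos\varphi)\,e^\top w',\\
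M_l\langle Y_{w,e},Y_{w',e'}\rangle_\omega&=P_l''(\cos\varphi)(e^\top w')(e'^\top w)+P_l'(\cos\varphi)\,e^\top e' .
\end{align*}
These identities also hold for $w'=w$.
They show that $\sqrt{M_l}\,Y_w$ and $\sqrt{M_l/P_l'(1)}\,Y_{w,e}$, with $e$ in an orthonormal basis of $w^\perp$, form an orthonormal basis of $\mathcal V_{w,l}$ with $d$ elements.
We have $P_l'(1)\asymp l^2$ and $|e^\top w'|,|e'^\top w|\le\sin\varphi$.
By~\eqref{eq:szego}, every inner product between the bases for $w$ and $w'$ is at most $C(l\sin\varphi)^{-(q-1)/2}$ in absolute value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ladders}(ii)]
The angle $\varphi$ between two directions has $\sin\varphi<J^{-3/q}$ with probability at most $CJ^{-3}$.
We work on the event, of probability at least $1-C/J$, that this happens for no pair.
Put
\[
\ell=J^2/n,\qquad l_0=\bigl\lceil C_2J^{2/(q-1)+3/q}\bigr\rceil,
\]
with $C_2$ so large that the factor in Lemma~\ref{lem:angle} is at most $1/(2J)$ for $l>l_0$.
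Since $q\ge2$ and $J^{16}\le n$,
\begin{equation}\label{eq:scales}
l_0^q\le l_0^{q+2}\le CJ^{14}\le C/\ell,\qquad \ell\le1\le Q\ell,\qquad Q\ell^2=\lambda .
\end{equation}

\emph{Splitting by degree.}
Fix $v$ and write $g_v=\sum_rg_r$, where $g_r$ is the contribution of ladder $r$, with coefficient vector $v_r$.
The function $g_r$ is a combination of $1$ and the $e^\top x$, $e\perp w_r$, whose coefficients are bounded functions of $w_r^\top x$.
Both $(P_l)$ and $(P_l')$ span all univariate polynomials.
So $g_r$ lies in the closed sum of the spaces $\mathcal V_{w_r,l}$, and its component of degree $l$ lies in $\mathcal V_{w_r,l}$.
Write $g_r=p_r+h_r$, where $p_r$ collects the degrees $l\le l_0$.
Applying Lemma~\ref{lem:angle} in each degree $l>l_0$, and~\eqref{eq:nikolskii} to the remaining part of $g_v$, gives
\begin{equation}\label{eq:split}
\sum_r\nm{h_r}_\omega^2\le2\Bigl\lVert\sum_rh_r\Bigr\rVert_\omega^2\le2\nm{g_v}_\omega^2,\qquad
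\Bigl\lVert\sum_rp_r\Bigr\rVert_\infty^2\le\frac C\ell\nm{g_v}_\omega^2 .
\end{equation}

\emph{One ladder.}
We claim that
\begin{equation}\label{eq:one-ladder}
\sup_xh_r(x)^2\le\frac C\ell\nm{h_r}_\omega^2+CQ\ell\nm{v_r}^2 .
\end{equation}
Write $x=\beta w_r+\sqrt{1-\beta^2}\,e$ with a unit vector $e\perp w_r$, and let $G(\beta)$ be the root mean square of $h_r$ over uniform $e$.
For fixed $\beta$, both $g_r$ and $p_r$ are affine in $e$, so $\sup_eh_r^2\le dG(\beta)^2$.
Moreover $\nm{h_r}_\omega^2=c_d\int G(\beta)^2(1-\beta^2)^{(q-2)/2}d\beta$.
It remains to bound $G$.

Let $\beta,\beta'\in[-1/2,1/2]$ with $|\beta-\beta'|\le\ell$, and let $x,x'$ be the corresponding points with a common $e$.
Then $\nm{x-x'}\le2\ell$, and at most $2Q\ell$ rungs separate $x$ from $x'$.
By Cauchy--Schwarz,
\[
|g_r(x)-g_r(x')|\le\bigl(2\sqrt{Q\ell}+2\ell\sqrt Q\bigr)\nm{v_r}\le C\sqrt{Q\ell}\,\nm{v_r} .
\]
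Since $\nm{p_r}_\omega\le\nm{g_r}_\omega\le\sqrt{2Q}\nm{v_r}$, \eqref{eq:nikolskii} and~\eqref{eq:scales} give
\[
|p_r(x)-p_r(x')|\le C\ell\,l_0^{1+q/2}\sqrt Q\,\nm{v_r}\le C\sqrt{Q\ell}\,\nm{v_r} .
\]
Hence $G(\beta)^2\le2G(\beta')^2+CQ\ell\nm{v_r}^2$.
Average over $\beta'$ in a subinterval of $[-1/2,1/2]$ of length $\ell$ containing $\beta$.
The density of $w_r^\top x$ is bounded below there, so $G(\beta)^2$ obeys the bound in~\eqref{eq:one-ladder}.

On each of the intervals $[-1,-1/2]$ and $[1/2,1]$, no gate of the ladder changes, so $h_r$ agrees with a polynomial in $x$ of degree at most $l_0$.
Odd powers of $e$ average to zero, so $G^2$ is a polynomial in $\beta$ of degree at most $2l_0$ there.
By Markov's inequality for polynomials, its derivative is at most $Cl_0^2$ times its maximum on the interval.
It therefore exceeds half of that maximum on a subinterval of length $cl_0^{-2}$, which has mass at least $cl_0^{-q}$.
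Thus $G^2\le Cl_0^q\nm{h_r}_\omega^2$ on both intervals, and~\eqref{eq:one-ladder} follows from~\eqref{eq:scales}.

\emph{All ladders.}
By Cauchy--Schwarz, \eqref{eq:split} and~\eqref{eq:one-ladder},
\[
\sup_xg_v(x)^2\le\frac{CJ}\ell\bigl(\nm{g_v}_\omega^2+Q\ell^2\nm v^2\bigr)\le\frac{Cn}J\,v^\top\Sigma_\lambda v .
\]
Taking $v=\Sigma_\lambda^{-1}\Psi(x)$ gives $\kappa\le Cn/J$.
\end{proof}

\subsection{Smallest Eigenvalue}

\begin{proof}[Proof of Lemma~\ref{lem:ladders}(iii)]
Since $q\ge2$, a ball of radius $h$ has $\rho$-mass at most $Ch^2$.
With probability at least $1-C/J$, all distances between inputs are thus at least $1/(n\sqrt J)$.
Given $x_i$, the variables $\min\{\nm{x_i-x_{i'}}^{-1},n\sqrt J\}$, $i'\ne i$, are independent, with mean at most $C$ and second moment at most $C\log n$.
Fix a small constant $c_0$.
Chebyshev's inequality and a union bound over $i$ give
\begin{equation}\label{eq:energy}
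\max_i\sum_{i'\ne i}\nm{x_i-x_{i'}}^{-1}\le c_0nJ=c_0Q
\end{equation}
with failure probability at most $C/J+C\log(n)/J^2\le C/J$.

Fix inputs satisfying~\eqref{eq:energy}.
Say that $w$ \emph{isolates} $x_i$ if $|w^\top x_i|\le1/3$ and $|w^\top(x_i-x_{i'})|>1/Q$ for all $i'\ne i$.
For $d\ge3$ the density of a coordinate is bounded and nonincreasing in $|\beta|$.
So $w\sim\omega$ isolates $x_i$ with probability at least $1/3-Cc_0\ge1/4$.
By Chernoff's bound, every input is isolated by at least $J/8$ of the directions $w_r$, except with probability $ne^{-J/32}\le1/n$.

For $\alpha\in\R^n$ let $S_{r,k}=\sum_i\alpha_i\one\{w_r^\top x_i>\beta_{r,k}\}$.
If $w_r$ isolates $x_i$, then $x_i$ is the only input between some two consecutive rungs, and $S_{r,k-1}-S_{r,k}=\alpha_i$ for that $k$.
Keeping only the bias coordinates of $\Psi$, we obtain
\[
\alpha^\top K_\lad\alpha\ge\sum_{r,k}S_{r,k}^2\ge\frac14\sum_r\sum_{k\ge2}(S_{r,k-1}-S_{r,k})^2\ge\frac J{32}\nm\alpha^2 .\qedhere
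\]
\end{proof}

\section{Proofs for Finite-Width Networks}\label{app:network}

Until Section~\ref{app:main}, the ladders are fixed and the assumptions of Proposition~\ref{prop:oracle} hold.

\subsection{Frozen Gates}

Let $E_t=e^{-tK/T}$ for gradient flow and $E_t=(I-\eta K/T)^{t/\eta}$ for gradient descent.
Since $\nm K\le\operatorname{Tr}K\le nm=4T$, in both cases $0\preceq E_t\preceq e^{-tK/T}$.
Put
\[
\psi_t=K^{-1}(I-E_t),\qquad u(t)=\Phi^\top\psi_ty,
\]
where $\psi_t$ is defined by continuity on the null space of $K$.
Then $y-\Phi u(t)=E_ty$.
Call $t\in[0,\infty]$ \emph{admissible} if $t\le\chi T$ or $K\succeq\chi^{-1}I$.
For such $t$,
\begin{equation}\label{eq:filter}
0\preceq\psi_t\preceq\chi I,\qquad0\preceq K\psi_t\preceq I,\qquad\nm{u(t)}^2\le\chi\nm y^2\le2n .
\end{equation}
Let $W_u$ have rows $\theta_j=\theta_j(0)+\frac{\sqrt m}2u_j$ and $\theta_{j+m/2}=\theta_j(0)-\frac{\sqrt m}2u_j$.

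\begin{lem}\label{lem:frozen}
With probability at least $1-C\epsilon_\Lambda$, every trajectory satisfies, at all admissible times,
\[
W(t)=W_{u(t)},\qquad f_{W(t)}(X)=\Phi u(t),\qquad\nm{f_{W(t)}-F_{u(t)}}_\rho^2\le C\epsilon_\Lambda .
\]
\end{lem}

\begin{proof}
Let $\zeta=\sqrt{nm}/\Lambda$ and $\mathcal S_j=\{x\mid|o_j^\top x-\beta_j|\le\zeta\}$.
Then $\rho(\mathcal S_j)\le C\zeta^{\min\{1,q/2\}}$, so with probability at least $1-C\epsilon_\Lambda$ no input lies in any $\mathcal S_j$.
If $\nm u^2\le2n$, passing from $W(0)$ to $W_u$ changes each preactivation by at most $\sqrt{nm}=\Lambda\zeta$.
Outside $\mathcal S_j$, both preactivations of pair $j$ keep their strict signs, and the pair contributes exactly $\one\{x\in\mathcal C_j\}u_j^\top z_x$.

Hence $f_{W_u}(X)=\Phi u$, and the loss is a quadratic polynomial in a neighborhood of $W_u$.
Its negative gradient in rows $j$ and $j+m/2$ is $\pm\frac2{n\sqrt m}(\Phi^\top(y-\Phi u))_j$.
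This corresponds to the velocity $T^{-1}\Phi^\top(y-\Phi u)$ for $u$, whose flow and Euler scheme from zero are $u(t)$.
By~\eqref{eq:filter}, $W_{u(t)}$ stays in the region where the loss is smooth, so it is the only trajectory.

On $\mathcal S_j$, pair $j$ contributes a multiple of $u_j^\top z_x$ with a factor in $[0,1]$, because $\phi$ is nondecreasing and $1$-Lipschitz.
So $|f_{W_u}(x)-F_u(x)|^2\le2\nm u^2\#\{j\mid x\in\mathcal S_j\}$, and integrating gives the last claim.
\end{proof}

\subsection{Local Caps and Ridge Regression}

Let $\nu(x)$ count the points of $\mathcal N$ at distance less than $a$ from $x$.
Maximality and a volume bound give $1\le\nu(x)\le3^d$.
Put $\pi(x)=1/(2\nu(x))$ and $\pi_i=\pi(x_i)$.
The entries of $K_\loc$ satisfy
\begin{equation}\label{eq:local-gram}
(K_\loc)_{ii}=L/\pi_i,\qquad 0\le(K_\loc)_{ii'}\le\one\{i\sim i'\}\,L/\pi_{i'}\quad(i\ne i'),
\end{equation}
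so $\nm{K_\loc}\le CLn_*$.
Split $u=(v,v')$ into ladder and local coordinates, and write $F_u=g_v+f^\loc_{v'}$.
Each point lies in at most $CL$ local caps, each of mass at most $Ca^q$.
By Cauchy--Schwarz and the bound on $\nm{K_\loc}$,
\begin{equation}\label{eq:local-norm}
\nm{f^\loc_{v'}}_\rho^2\le CLa^q\nm{v'}^2,\qquad\nm{f^\loc_{v'}(X)}^2\le CLn_*\nm{v'}^2 .
\end{equation}

We use the matrix Chernoff bound \cite[Theorem~1.1]{tropp2012}: if $n'$ independent $k\times k$ matrices satisfy $0\preceq X_i\preceq RI$ and $\E X_i=I$, then $\sum_iX_i\succeq(n'/2)I$ except with probability $ke^{-n'/(8R)}$.
Apply it to $X_i=\Sigma_\lambda^{-1/2}(\Psi(x_i)\Psi(x_i)^\top+\lambda I)\Sigma_\lambda^{-1/2}$, with $R=\kappa+1$.
For $n'\in\{n-2,n\}$ and $C_1$ large enough,
\begin{equation}\label{eq:chernoff}
\frac1{n'}\sum_{i\le n'}\Psi(x_i)\Psi(x_i)^\top+\lambda I\succeq\frac12\Sigma_\lambda
\quad\text{with probability at least }1-(nm)^{-2}.
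\end{equation}
On this event for $n'=n$, we have $\nm{g_v}_\rho^2\le\frac2n(\nm{g_v(X)}^2+L\nm v^2)$.
Substituting $g_v(X)=\Phi u-f^\loc_{v'}(X)$ and using~\eqref{eq:local-norm} with $na^q\le1$, we obtain
\begin{equation}\label{eq:sampling}
\nm{F_u}_\rho^2\le\frac Cn\bigl(\nm{\Phi u}^2+Ln_*\nm u^2\bigr)\qquad\text{for all }u .
\end{equation}

Let $\widetilde v$ minimize $\sum_i\pi_i(y_i-g_v(x_i))^2+L\nm v^2$, and put $\widetilde g=g_{\widetilde v}$ and $\widetilde r_i=y_i-\widetilde g(x_i)$.
The next lemma bounds the risk of this estimator and its residuals at close pairs.

\begin{lem}\label{lem:ridge}
Let $V=\frac1n\sum_{i\sim i'}\widetilde r_{i'}^{\,2}$, the sum running over ordered pairs.
Then
\[
\E\nm{\widetilde g-f^\star}_\rho^2\le C\Bigl(\A_\lad+\frac{N+1}n\Bigr),\qquad\E V\le Cna^q .
\]
\end{lem}

\begin{proof}
We prove the first bound for the fit to $n'\in\{n-2,n\}$ observations, with the same penalty $L$.
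Let $\lambda'=L/n'\in[\lambda,2\lambda]$, and let $v^\circ$ minimize $\E[\pi(x)(y-g_v(x))^2]+\lambda'\nm v^2$.
Since $c\le\pi\le1$, the function $g^\circ=g_{v^\circ}$ has $\nm{g^\circ-f^\star}_\rho^2\le C\A_\lad$.
The empirical normal equation reads
\begin{gather*}
\Bigl(\frac1{n'}\sum_i\pi_i\Psi(x_i)\Psi(x_i)^\top+\lambda'I\Bigr)(\widetilde v-v^\circ)=\Xi,\\
\Xi=\frac1{n'}\sum_i\bigl[\pi_i(y_i-g^\circ(x_i))\Psi(x_i)-\lambda'v^\circ\bigr].
\end{gather*}
The summands of $\Xi$ are i.i.d., and they are centered by the population normal equation.
As $\E[(y-g^\circ(x))^2\mid x]\le1+(g^\circ-f^\star)(x)^2$ and $\kappa\le n$,
\[
\E[\Xi^\top\Sigma_\lambda^{-1}\Xi]\le\frac{N+\kappa\nm{g^\circ-f^\star}_\rho^2}{n'}\le C\Bigl(\frac Nn+\A_\lad\Bigr).
\]
On the event~\eqref{eq:chernoff}, the matrix in the normal equation dominates $c\Sigma_\lambda$, so $\nm{\widetilde g-g^\circ}_\rho^2\le C\,\Xi^\top\Sigma_\lambda^{-1}\Xi$.
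Comparison with $v=0$ always gives $\nm{\widetilde v}^2\le n$, hence $\sup_x\widetilde g(x)^2\le nm$.
The complement of that event thus contributes at most $C/n$.
This proves the first bound, whose right side is at most $C$.

For the second bound, fix $i\ne i'$ and let $g^-$ be the fit without these two observations.
The function $\widetilde g$ is optimal for the full objective and $g^-$ for the reduced one.
Subtracting the two optimality inequalities gives
\[
\pi_i\widetilde r_i^{\,2}+\pi_{i'}\widetilde r_{i'}^{\,2}\le\pi_i(y_i-g^-(x_i))^2+\pi_{i'}(y_{i'}-g^-(x_{i'}))^2 .
\]
The first term on the right has expectation at most $C$ and is independent of $x_{i'}$.
Given all other observations, $i\sim i'$ has probability at most $Ca^q$.
The second term is symmetric.
Hence $\E[\one\{i\sim i'\}\widetilde r_{i'}^{\,2}]\le Ca^q$, and we sum over pairs.
\end{proof}

\subsection{Uniform Comparison with Ridge Regression}

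\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Let $\Omega$ be the intersection of the event of Lemma~\ref{lem:frozen} with the event~\eqref{eq:chernoff} for $n'=n$.
We work on $\Omega\cap\{n_*\le\bar n\}$.

\emph{A reference predictor.}
Let $\alpha_i=\pi_i\widetilde r_i/L$ and $\bar u=\Phi^\top\alpha$.
Since $\sum_i\pi_i\widetilde r_i^{\,2}\le n$, we have $\nm\alpha^2\le n/L^2$.
By the normal equation, the ladder part of $\bar u$ is $\widetilde v$.
Its local part has squared norm $\alpha^\top K_\loc\alpha\le C\bar nn/L$, so~\eqref{eq:local-norm} gives
\begin{equation}\label{eq:reference}
\nm{F_{\bar u}-\widetilde g}_\rho^2\le C\bar n\,na^q .
\end{equation}
We have $K_\lad\alpha=\widetilde g(X)$, and by~\eqref{eq:local-gram} the diagonal of $K_\loc$ maps $\alpha$ to $\widetilde r$.
Therefore
\[
K\alpha=y+b,\qquad|b_i|\le\sum_{i'\sim i}|\widetilde r_{i'}|,\qquad\nm b^2\le\bar n\,nV .
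\]

\emph{The correction.}
Let $t\ge T$ be admissible, so that $KE_t\preceq I$.
Substituting $y=K\alpha-b$ into the definition of $u(t)$ gives
\[
u':=\bar u-u(t)=\Phi^\top E_t\alpha+\Phi^\top\psi_tb .
\]
By~\eqref{eq:filter}, $\nm{u'}\le\nm\alpha+\sqrt\chi\nm b$ and $\nm{\Phi u'}\le\nm\alpha+\nm b$.
So~\eqref{eq:sampling} yields
\begin{equation}\label{eq:correction}
\nm{F_{u'}}_\rho^2\le C\Bigl[\frac{\bar n}L+(1+\chi L\bar n)\,\bar nV\Bigr].
\end{equation}
The training residual $E_ty=KE_t\alpha-E_tb$ has norm at most $\nm\alpha+\nm b$, so the training risk obeys the same bound.

By Lemma~\ref{lem:frozen}, \eqref{eq:reference} and~\eqref{eq:correction}, both risks at all admissible $t\ge T$ are at most
\[
Z=C\Bigl[\nm{\widetilde g-f^\star}_\rho^2+\bar n\,na^q+\frac{\bar n}L+(1+\chi L\bar n)\,\bar nV+\epsilon_\Lambda\Bigr],
\]
and Lemma~\ref{lem:ridge} gives~\eqref{eq:oracle}.
Finally, if $K\succeq\chi^{-1}I$, then all times are admissible and $\nm{E_t}\le e^{-t/(\chi T)}$.
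Hence $u(t)\to\Phi^\top K^{-1}y$, and the limiting network interpolates by Lemma~\ref{lem:frozen}.
\end{proof}

\subsection{Proofs of the Main Results}\label{app:main}

If $na^q\le J^{-5}$ and $J\ge C_0\log n$, a union bound over an input and $J$ of its neighbors gives
\begin{equation}\label{eq:crowding}
\Pr[n_*>J]\le n(Cna^q)^J\le n2^{-J}\le1/n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:consistent}]
We have $m\le2nJ^2+CnJ^{12}\le Cn^2$, $L\le n$ and $\epsilon_\Lambda\le1/J$.
By Lemma~\ref{lem:ladders}(ii), the ladders satisfy $N\le\kappa\le Cn/J$ with probability at least $1-C/J$.
For such ladders and large $C_0$, Proposition~\ref{prop:oracle} applies with $\bar n=J$ and $\chi=32/J$.
It gives
\[
\E[Z\mid\text{ladders}]\le C\Bigl[\A_\lad+\frac1J+\frac1{J^4}+\frac{J(1+32J^5)}{J^7}\Bigr]\le C\Bigl(\A_\lad+\frac1J\Bigr).
\]
Set $Z=0$ for all other ladders.
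By Lemma~\ref{lem:ladders}(i) and Markov's inequality, $Z\le C(\A(1/J)+1/J)/\delta$ with probability at least $1-\delta$.
By~\eqref{eq:crowding} and Lemma~\ref{lem:ladders}(iii), $n_*\le J$ and $K\succeq K_\lad\succeq\chi^{-1}I$ with probability at least $1-C/J$.
Proposition~\ref{prop:oracle}(ii) now proves the theorem.
For the corollary, take $\delta=(\A(1/J)+1/J)^{1/2}$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separated}]
Here $\kappa+1\le3nJ/L$, $m\le Cn^3/\delta$ and $\epsilon_\Lambda\le1/n$, so Proposition~\ref{prop:oracle} applies to all ladders.
With probability at least $1-C\delta$ we have $n_*=1$, and then $K\succeq2LI$ by~\eqref{eq:local-gram}.
Take $\bar n=1$ and $\chi=1/(2L)$, so that the fourth term of~\eqref{eq:oracle} is at most $C/n$.
Lemma~\ref{lem:ladders}(i) and Markov's inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
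Here $N\le\kappa\le2n/J$ and $\epsilon_\Lambda\le1/n$.
For large $n$, Proposition~\ref{prop:oracle}(i) applies with $\bar n=J$ and $\chi=2$.
The third and fourth terms of~\eqref{eq:oracle} are $1/J$ and $J(1+2J^3)J^{-5}$.
By Lemma~\ref{lem:ladders}(i), $\E Z\le C(\A(1/J)+1/J)\to0$, and~\eqref{eq:crowding} finishes the proof.
\end{proof}

\end{document}
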